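# Rigidity of Online Learning on Manifolds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Worst-case loss bounds are known for linear predictors, for single neurons and for a scale invariant predictor on the sphere. One might hope to reach many other nonlinear model classes by a good choice of metric, loss function and algorithm. In this paper we determine exactly which smooth model classes can be reached, under a mild non-degeneracy condition. Some loss function admits a deterministic proper algorithm with locally sublinear regret if and only if, in suitable local coordinates, the parameters fitting each example form a hyperplane. The same condition characterises fast rates for randomised algorithms, the absence of spurious local minima on noise free samples, and cumulative loss bounds for smooth update rules. If the parameter manifold is closed, the condition forces it to be a sphere and the model to be the scale invariant linear predictor.

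## 1 Introduction

The worst-case analysis of on-line gradient algorithms began with linear predictors [2]. It extends to a single neuron once the squared error is exchanged for the *matching loss*, a change that also removes all spurious local minima [3,4]. Krakowski, Mahony, Williamson & Warmuth [1] proposed a much wider programme. The parameter lies on a manifold, the update follows geodesics, and the loss need only be *compatible* with the model class. They proved a cumulative loss bound for one model on the sphere. This leaves the basic question: for which model classes can such a programme succeed?

Earlier negative results fix one of the ingredients. Lee, Bartlett & Williamson [5] showed the importance of convexity for fast rates under the squared loss. Spurious local minima of that loss have been constructed for particular networks, e.g., [6]. Gradient descent has sublinear regret under certain reparametrisations of convex problems [7], and Barakat *et al.* [8] show that it can have linear regret under others. A recent rigidity theorem [9] derives exponential families from the requirement that a learner be insensitive to the order of its data. None of these results excludes a better loss function or algorithm for a given nonlinear model.

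In this paper we leave both free. Call a model class *flat* if its solution sets are hyperplanes in suitable local coordinates. Flat classes can be learned locally with logarithmic regret. For every other non-degenerate class, and for **every** continuous loss that vanishes exactly on correct predictions, we prove that

- every deterministic algorithm choosing parameters in the class has linear regret, whatever its memory or running time;
- every such randomised algorithm has regret $\Omega(\sqrt k)$ after $k$ trials, even on i.i.d. data;
- there are noise free samples with a spurious local minimum arbitrarily close to the target.

Nor does any smooth conservative update rule satisfy a bound of the kind proved in [1] (Theorem 3). We then show that the sphere model of [1] is the only flat class on a closed manifold (Theorem 4).

The main work is geometric: a class that is not flat must contain a finite configuration that we call a trap. Having no traps is a weak relative of Dunham's betweenness property in approximation theory [10]. When there is exactly one solution set through each point in each direction, deciding flatness is a classical problem solved by Hachtroudi [11]. A learning model usually has far more parameters than inputs, so its solution sets occupy only a thin set of directions. We show that a two-dimensional set suffices. The proof uses Douglas's third derivative test for affine connections [12] and Weyl's theorem on projective flatness [13].

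## 2 Preliminaries and Notation

Smooth means $C^\infty$, and manifolds have no boundary. A learning problem has the following parts.

**Parametrised model class (PMC) $(\mathbf M,Z,r)$:** A parameter manifold $\mathbf M$ of dimension $d$, a manifold $Z$ of examples and a smooth *residual* $r\colon\mathbf M\times Z\to\mathbb R$. In regression, $z=(x,y)$ and $r(p,z)=f_p(x)-y$.

**Solution sets:** We write $S_z=\{p: r(p,z)=0\}$ and $Z_p=\{z:r(p,z)=0\}$. The covector $\nu(p,z)=\partial_p r(p,z)$ is called the *normal*. Examples are *noise free*, with target $p_\star$, if they all lie in $Z_{p_\star}$.

**Loss function $\mathcal L$:** A function $\mathcal L(p,z)\ge0$, continuous in $p$. Following [1], it is *weakly compatible* if it vanishes exactly where $r$ does. This is the weakest notion of compatibility in [1].

**Algorithm:** Given a compact set $B\subset \mathbf M$, in trial $t$ the algorithm chooses $p_t\in B$ from the past examples and then receives $z_t$. Its regret is

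$$\sum_{t<k}\mathcal L(p_t,z_t)-\min_{p\in B}\sum_{t<k}\mathcal L(p,z_t).$$

We also consider *update rules* $p_{t+1}=\mathfrak A(p_t,z_t)$, where $\mathfrak A\colon \mathbf M\times Z\to\mathbf M$ is smooth. A rule is *conservative* if $\mathfrak A(p,z)=p$ whenever $r(p,z)=0$. An instance is the explicit geodesic update of [1] for a complete Riemannian metric,

$$\mathfrak A(p,z)=\operatorname{Exp}_p\!\big(-\eta\operatorname{grad}_p\, r(p,z)^2\big).\tag{1}$$

## 3 Two Motivating Examples

The following two problems can be posed on the same manifold, yet they behave in opposite ways.

### 3.1 The Scale Invariant Predictor

Let $\mathbf M=Z=\mathbf S^d$ and $r(p,x)=\langle p,x\rangle$. It is shown in [1] that (1), with $0<\eta<1$ and $p_0$ within distance $\pi/3$ of the target, satisfies

$$\sum_{t\ge0} r(p_t,z_t)^2\le c\,\operatorname{dist}(p_0,p_\star)^2\tag{2}$$

on every noise free sequence. The solution sets are great spheres. Central projection of a hemisphere turns them into hyperplanes.

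### 3.2 Linear Regression under a Curved Constraint

Let $\mathbf M\subset\mathbb R^n$ be a submanifold and $r(p,(x,y))=\langle p,x\rangle-y$. Suppose that $p,q\in\mathbf M$ and that the chord $q-p$ is not tangent to $\mathbf M$ at $p$. On a sphere any two distinct points qualify.

The inputs orthogonal to $q-p$ then restrict to all linear functionals on $T_p\mathbf M$. So there are $d$ examples, solved by both $p$ and $q$, whose normals at $p$ are independent. These examples rule out every parameter near $p$ except $p$ itself, but they cannot distinguish $p$ from $q$. We shall see that this configuration obstructs learning, and that locally it is the only obstruction.

## 4 Flat Model Classes and Learnability

**Definition 1.** *A PMC is* rich *if $\partial_pr$ and $\partial_zr$ are non-zero at every zero of $r$ and, for every $p$, the hypersurface $Z_p$ is non-empty and satisfies:*

*(R1) the normals $\nu(p,z)$, with $z$ in any non-empty open subset of $Z_p$, span $T_p^*\mathbf M$;*

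*(R2) the map $z\mapsto[\nu(p,z)]$ from $Z_p$ to the projective space of $T_p^*\mathbf M$ has rank at least two on a dense set.*

*A PMC is* flat *if every parameter has a chart in which each component of each solution set is an open piece of an affine hyperplane.*

In regression, $Z_p$ is a copy of the input space. Condition (R1) says that no parameter is redundant. Condition (R2) says that the direction of the gradient depends on at least two input variables, and it implies $d\geq3$. For analytic models with a connected input space, these amount to linear independence of the functions $\partial f_p/\partial p^i$ and a rank condition at one input. The number of parameters may be arbitrarily larger than the number of inputs.

Flat classes include single neurons $\sigma(\langle p,\phi(x)\rangle)$ with $\sigma'>0$, ratios of two functions affine in $p$, and all their reparametrisations.

The bound (2) was proved for a start near the target. We accordingly localise the notion of learnability.

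**Definition 2.** *A* patch *is a pair of compact sets $B\subset\mathbf M$, $C\subset Z$ such that for all distinct $p,p'\in B$ some example in $C$ is solved by $p$ but not by $p'$. A statement holds* locally *if, for every $p_\circ\in\mathbf M$ and compact $C_\circ\subset Z$, it holds on some patch with $p_\circ\in\operatorname{int}B$ and $C\supset C_\circ$.*

On a patch, targets and starting points lie in $B$, examples lie in $C$, and local minima are taken in $B$. The loss, the algorithm and the constants may depend on the patch. In (2), any fixed Riemannian distance may be used.

**Theorem 3.** *For a rich PMC the following are equivalent.*

*(a) The PMC is flat.*

*(b) Locally, some weakly compatible loss admits a deterministic algorithm with worst-case regret $o(k)$.*

*(c) Locally, some weakly compatible loss admits a randomised algorithm with expected regret $o(\sqrt k)$ on every finitely supported i.i.d. source.*

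*(d) Locally, for some weakly compatible loss, every local minimum of the total loss of every finite noise free sample is global.*

*(e) Locally, some conservative update rule satisfies (2) on all noise free sequences.*

*When they hold, (b) and (c) hold with regret $O(\log k)$, (d) holds for the loss $r^2$, and (e) holds for the update (1) with a suitable metric.*

Thus an analogue of the matching loss exists locally only for flat classes. Geodesic convexity gives no further rich classes, since a weakly compatible loss that is convex for some metric satisfies (d).

**Theorem 4.** *Let a rich PMC on a compact connected manifold satisfy the conditions of Theorem 3. Then there is a diffeomorphism $\mathbf M\cong\mathbf S^d$ under which, for every $z$ with $S_z\neq\emptyset$,*

$$r(p,z)=u(p,z)\,\langle p,x(z)\rangle,\qquad u>0,\quad x(z)\in\mathbf S^d .$$

All our lower bounds come from the configuration of Section 3.2.

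**Definition 5.** *A* trap *consists of parameters $p\ne q$ and examples $\zeta_1,\dots,\zeta_d\in Z_p\cap Z_q$ such that the normals $\nu(p,\zeta_i)$ are linearly independent and, for each $i$, so are $\partial_zr(p,\zeta_i)$ and $\partial_zr(q,\zeta_i)$.*

## 5 Deriving Flat Coordinates

This section proves the following.

**Proposition 6.** *If a rich PMC is not flat, then there are a parameter $p$ and a sequence of traps $(p,q,\zeta_1,\dots,\zeta_d)$ in which $q\to p$ and each $\zeta_i$ converges.*

Work in a chart and fix $p$. Write $\nu_z=\nu(p,z)$ and $Q_z=\partial_p^2r(p,z)$. Call $z\in Z_p$ a *simple zero* of $v\in\mathbb R^d$ if the function $z'\mapsto\nu_{z'}(v)$ on $Z_p$ vanishes at $z$ with non-zero differential. Consider this condition at $p$.

**(Q)** If $\zeta_1,\dots,\zeta_d$ are simple zeros of $v$, the first $d-1$ normals are independent, and $\nu_{\zeta_d}=\sum_{i<d}c_i\nu_{\zeta_i}$, then $Q_{\zeta_d}(v,v)=\sum_{i<d}c_iQ_{\zeta_i}(v,v)$.

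**Lemma 7.** *If (Q) fails at $p$, then there are traps as in Proposition 6.*

*Proof.* Let $v,\zeta_1,\dots,\zeta_d$ violate (Q), and put $q=p+\epsilon v$. For $z\in Z_p$ the function

$$\epsilon^{-1}r(p+\epsilon v,z)=\nu_z(v)+\tfrac{\epsilon}{2}Q_z(v,v)+O(\epsilon^2)\tag{3}$$

extends smoothly to $\epsilon=0$. By the implicit function theorem it has zeros $\zeta_i(\epsilon)\to\zeta_i$ at which its differential along $Z_p$ is non-zero. For small $\epsilon\ne0$ these examples lie in $Z_p\cap Z_q$ and satisfy the last condition of Definition 5.

Suppose their normals at $p$ were dependent along a sequence $\epsilon\to0$. Then $\nu_{\zeta_d(\epsilon)}=\sum_{i<d} c_i(\epsilon)\nu_{\zeta_i(\epsilon)}$ with $c_i(\epsilon)\to c_i$. Evaluate this at $v$, use (3), divide by $-\epsilon/2$ and let $\epsilon\to0$. The result is the identity in (Q), a contradiction. $\square$

It remains to show that a rich PMC satisfying (Q) throughout a chart is flat there.

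### 5.1 Examples in General Position

**Lemma 8.** *A dense set of tuples $(\zeta_1,\dots,\zeta_{d-1})\in Z_p^{d-1}$, called* generic, *have independent normals and the following properties. Let $v_0$ span the common kernel of all $d-1$ normals, and let the plane $P_0$ be the common kernel of the first $d-2$.*

*(i) Every $v$ near $v_0$ has simple zeros $\zeta_i(v)$, smooth in $v$ and with $\zeta_i(v_0)=\zeta_i$, whose normals form a basis of the annihilator of $v$.*

*(ii) Every plane $P$ near $P_0$ is the common kernel of the normals of $d-2$ examples, each of which is a simple zero of every non-zero $v\in P$.*

*Proof.* Let $E(z)$ be the span of $\nu_z$ and its first derivatives along $Z_p$. By (R2), $\dim E(z)\ge3$ on a dense open set. Require that

- the $d-1$ normals are independent;
- for each $i\le d-1$, the space $E(\zeta_i)$ and the normals $\nu_{\zeta_j}$ with $j\le d-2$, $j\ne i$, together span $(\mathbb R^d)^*$.

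Each requirement is open. Each is also dense: first move $\zeta_i$ so that $\dim E(\zeta_i)\geq3$, and then use (R1) to move the other examples, one at a time, so as to enlarge the span. At least $d-3$ normals are available for this. Independence is obtained in the same way.

For such a tuple, $z\mapsto\nu_z|_{P_0}\in P_0^*$ is a submersion at $\zeta_1,\dots,\zeta_{d-2}$, and $z\mapsto\nu_z(v_0)$ is a submersion at every $\zeta_i$. Both claims follow from the implicit function theorem. $\square$

### 5.2 A Connection Determined by the Model

We shall use an elementary fact repeatedly.

**(D)** If a homogeneous polynomial map $F\colon\mathbb R^m\to\mathbb R^m$, $m\ge2$, satisfies $F(a)\in\mathbb Ra$ on a non-empty open set, then $F(a)=\beta(a)a$ for a homogeneous polynomial $\beta$.

Indeed $a_iF_j=a_jF_i$ identically, so $a_i$ divides $F_i$ and the quotients agree.

A symmetric bilinear map $\Gamma\colon\mathbb R^d\times\mathbb R^d\to\mathbb R^d$ is *trace free* if $\operatorname{tr}\Gamma(a,\cdot)=0$ for all $a$. Adding $\alpha(v)v$ to $\Gamma(v,v)$, with $\alpha$ linear, changes this trace by $\frac{d+1}2\alpha(a)$.

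**Lemma 9.** *If (Q) holds at $p$, there is a unique trace free $\Gamma$ such that, for all $z\in Z_p$,*

$$Q_z(v,v)=\nu_z\big(\Gamma(v,v)\big)\quad\text{whenever }\nu_z(v)=0.\tag{4}$$

*If (Q) holds throughout the chart, then $\Gamma$ is smooth in $p$.*

*Proof.* *Uniqueness.* Suppose two trace free maps satisfy (4) merely for $z$ in a non-empty open set $O\subset Z_p$, and let $\Delta$ be their difference. Take a generic tuple in $O$. By Lemma 8(i), $\Delta(v,v)\in\mathbb Rv$ for $v$ near $v_0$. By (D), $\Delta(v,v)=\alpha(v)v$, and the trace condition gives $\alpha=0$.

*Existence near a generic tuple.* Choose linear coordinates $\mathbb R\times\mathbb R^{d-1}$ in which $v_0=(1,0)$. Let $P_0$ be spanned by $v_0$ and $(0,a_0)$, and write $v_y=(1,y)$. By Lemma 8(i), for $y$ in a small ball there is a unique $\Phi(y)\in\mathbb R^{d-1}$, smooth in $y$, such that

$$\nu_z\big(0,\Phi(y)\big)=Q_z(v_y,v_y)\tag{5}$$

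for $z=\zeta_1(v_y),\dots,\zeta_{d-1}(v_y)$. By (Q), equation (5) then holds for every simple zero $z$ of $v_y$.

For $a$ near $a_0$, apply Lemma 8(ii) to the plane $P$ spanned by $v_y$ and $(0,a)$. The resulting $d-2$ examples satisfy (5) at all points $y+sa$ with $s$ small, and the right side is quadratic in $s$. Differentiating three times gives $(0,D^3\Phi(y)[a,a,a])\in P$. Hence, using (D),

$$D^3\Phi(y)[a,a,a]\in\mathbb Ra\quad\text{for all }a .$$

Differentiation in $y$ shows that $D^4\Phi(y)[a,a,a,b]\in\mathbb Ra$ for all $a,b$. In particular $D^4\Phi(y)[a,a,a,a]=\chi(a)a$ for a cubic form $\chi$. Differentiating this in $a$ gives

$$4D^4\Phi(y)[a,a,a,b]=(\partial_b\chi)(a)\,a+\chi(a)\,b .$$

Since $d-1\ge2$, we may take $b$ independent of $a$, and so $\chi=0$. Thus $D^4\Phi=0$, and

$$\Phi(y)=\Phi_2(y)+\beta(y)\,y ,$$

where $\Phi_2$ has degree at most two and $\beta$ is a quadratic form.

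Define the homogeneous quadratic map $\Gamma$ by $\Gamma(v_y,v_y)=(-\beta(y),\Phi_2(y))$, and add a term $\alpha(v)v$ to make it trace free. Then $\Gamma(v_y,v_y)$ differs from $(0,\Phi(y))$ by a multiple of $v_y$.

Let $z$ be close to one of the $\zeta_i$. The small $y$ with $\nu_z(v_y)=0$ form a non-empty open piece of a hyperplane, and $z$ is a simple zero of each such $v_y$. By (5) and homogeneity, (4) holds on an open subset of $\ker\nu_z$, hence on all of it.

*Existence on $Z_p$.* Fix one such $\Gamma$, valid on an open set $O$. By uniqueness, every generic tuple with $\zeta_1\in O$ produces the same $\Gamma$. The second members $\zeta_2$ of these tuples are dense in $Z_p$, so (4) holds everywhere by continuity.

*Smoothness.* By uniqueness, finitely many pairs $(z,v)$ make (4) an injective linear system for a trace free $\Gamma$. Since $\partial_zr$ and $\partial_pr$ are non-zero, these pairs can be continued smoothly to nearby $p$. The solution of the system is then smooth. $\square$

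### 5.3 Vanishing of the Curvature

Let $\nabla$ be a torsion free connection with curvature $R$ and symmetric Ricci tensor $\operatorname{Ric}(b,c)=\operatorname{tr}(a\mapsto R(a,b)c)$. Its projective curvature is

$$W(a,b)c=R(a,b)c-\tfrac1{d-1}\big(\operatorname{Ric}(b,c)a-\operatorname{Ric}(a,c)b\big).$$

Weyl's theorem [13, Ch. I] states that if $d\ge3$ and $W=0$, then every point has coordinates in which the geodesics are straight lines, up to parametrisation.

*Proof of Proposition 6.* By Lemma 7 it suffices to derive flatness from (Q). Define $\nabla_ab=\partial_ab+\Gamma(a,b)$ by Lemma 9. Equation (4) says that the $\nabla$-Hessian of $r(\cdot,z)$ vanishes on the tangent spaces of $S_z$. So every solution set is totally geodesic, and $R(a,b)c$ is tangent to it whenever $a,b,c$ are.

By Lemma 8(ii), an open set of planes at $p$ are intersections of such tangent spaces. Therefore $a\wedge b\wedge R(a,b)b=0$ for an open set of pairs $(a,b)$, hence for all pairs.

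Since $\Gamma$ is trace free, $\nabla$ preserves the coordinate volume. Thus $\operatorname{Ric}$ is symmetric, all traces of $W$ vanish, and $W$ satisfies the first Bianchi identity. Also $W(a,b)b\in\operatorname{span}(a,b)$.

Fix $b\ne0$. The map $a\mapsto W(a,b)b$ kills $b$, and on $\mathbb R^d/\mathbb Rb$ it has every non-zero vector as an eigenvector. It is therefore a scalar on that quotient, and the scalar is zero because the trace is. By (D), $W(a,b)b=\tau(a,b)b$ with $\tau$ bilinear. Polarising,

$$W(a,b)c+W(a,c)b=\tau(a,b)c+\tau(a,c)b .$$

The trace over $c$ gives $0=(d+1)\tau(a,b)$. So $W$ is alternating in all three arguments, and the Bianchi identity gives $W=0$. In the coordinates supplied by Weyl's theorem, connected totally geodesic hypersurfaces are pieces of hyperplanes. $\square$

### 5.4 Examples of Classes That Are Not Flat

*Example 10.* Let $f_p(x)=\sum_{j=1}^m a_j\tanh\langle w_j,x\rangle$, with inputs in any non-empty open set $\Omega\subset\mathbb R^n\setminus\{0\}$, $n\ge2$. Let $\mathbf M$ consist of the parameters with all $a_j,w_j$ non-zero and the $w_j$ pairwise non-parallel. The normal $\nu_x$ has components $\tanh\langle w_j,x\rangle$ and $a_jx\operatorname{sech}^2\langle w_j,x\rangle$.

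These functions are linearly independent. Indeed, restrict a non-trivial relation to a generic line $x=te$ and let $t$ be complex. The participating unit with the largest $|\langle w_j,e\rangle|$ has a pole that no other unit cancels. This gives (R1). The ratio $2a_1x/\sinh(2\langle w_1,x\rangle)$ of components has rank $n$ wherever it is defined, which gives (R2).

If the class were flat near $p$, then (4) would hold for some $\Gamma$ and all $x\in\Omega$, hence for all $x\ne0$ by analyticity. Choose a unit vector $u\perp w_1$ that is orthogonal to no other $w_j$. Let $v$ have components $\dot a_1=a_1$, $\dot w_1=-u$, and no others. Along the curve $x=tw_1/\|w_1\|^2+u\sinh t\cosh t$ one finds

$$\nu_x(v)=0,\qquad Q_x(v,v)=-a_1\sinh2t ,$$

while $\nu_x$ stays bounded as $t\to\infty$. This contradicts (4). The class is thus nowhere flat. Already a single unit with a trainable output weight has no substitute for the matching loss.

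*Example 11.* Condition (R2) cannot be dropped. Take a complete simply connected surface of non-constant negative curvature. Let the examples be oriented geodesics, with $r$ the signed distance. Then (R1) holds. The loss $r^2$ is geodesically convex, which gives (d). Projection onto the geodesic decreases $\operatorname{dist}(\cdot,p_\star)^2$ by at least $r^2$, which gives (e). By Beltrami's theorem, however, the geodesics can be straightened near every point only if the curvature is constant.

## 6 Analysis

We first prove the upper bounds for flat classes, then the consequences of a trap, and finally the global statement.

### 6.1 Upper Bounds for Flat Classes

**Lemma 12.** *A rich flat PMC satisfies (b)–(e) in the stronger forms stated in Theorem 3.*

*Proof.* Given $p_\circ$ and $C_\circ$, take a convex flat chart around $p_\circ$. Each component of a solution set in it is a whole hyperplane section, being both open and closed in that section.

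Choose $\zeta_i(p)\in Z_p$, $i\le d$, smooth in $p$ and with independent normals at $p_\circ$. The map $(p,p')\mapsto\big(p,(r(p',\zeta_i(p)))_i\big)$ is a local diffeomorphism at $(p_\circ,p_\circ)$. So a small closed ball $B_0$ about $p_\circ$, together with $C=C_\circ\cup\bigcup_i\zeta_i(B_0)$, is a patch. Let $B$ be a concentric ball of much smaller radius $\rho$.

Let $z\in C$, $q\in B\cap S_z$ and $\|p-q\|\le2\rho$. Let $\Pi$ be the hyperplane containing the component of $S_z$ through $q$, and let $\bar p$ be the orthogonal projection of $p$ on $\Pi$. Put

$$\ell=\nu(\bar p,z)(p-\bar p)=\nu(\bar p,z)(p-q).$$

By compactness, $|\ell|$ is at least a fixed positive multiple of $\|p-\bar p\|$. Taylor expansion at $\bar p$ then gives, uniformly,

$$r(p,z)=\ell\,(1+O(\rho)),\qquad \nu(p,z)(p-q)=\ell\,(1+O(\rho)).$$

For small $\rho$ it follows that $S_z\cap B=\Pi\cap B$ and

$$r(p,z)\,\nu(p,z)(p-q)\ge\tfrac12r(p,z)^2.\tag{6}$$

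For (b) and (c), let $\mathcal L(p,z)$ be the squared distance from $p$ to $\Pi$, or the constant 1 if $S_z$ misses $B$. This loss is weakly compatible, and $\exp(-\mathcal L/8\rho^2)$ is concave on $B$. For losses with $e^{-\alpha\mathcal L}$ concave on a compact convex subset of $\mathbb R^d$, there is a deterministic algorithm playing in that set with regret $O(\alpha^{-1}d\log k)$ [14].

For (d), inequality (6) shows that $\sum r^2$, wherever it is positive, strictly decreases towards the target $q$.

For (e), take a complete metric that is Euclidean on $B_0$, and choose $\eta>0$ with $4\eta\|\nu\|^2\le1$ on $B_0\times C$. By (6), the update (1) satisfies

$$\|p_{t+1}-q\|^2\le\|p_t-q\|^2-\eta\,r(p_t,z_t)^2 .$$

The iterates stay within $2\rho$ of $q$, and summation gives (2). $\square$

### 6.2 Lower Bounds from a Trap

The next two lemmas do not use richness. They apply, for instance, to Section 3.2 with $B$ the whole sphere. In both, $(B,C)$ is a patch and $(p,q,\zeta_1,\dots,\zeta_d)$ is a trap with $p,q\in\operatorname{int}B$ and $\zeta_i\in\operatorname{int}C$.

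Part (i) below shows that the losses are not convex-like in the sense of Fan [15]. Part (ii) uses the familiar device of two risk minimisers, *cf.* [5].

**Lemma 13.** *For every weakly compatible loss there is $c>0$ such that, for all $k$:*

*(i) every deterministic algorithm has regret at least $ck$ on some sequence;*

*(ii) on one finitely supported i.i.d. source, every randomised algorithm has expected regret at least $c\sqrt k$.*

*Moreover, (iii) every neighbourhood of $p$ contains a non-global local minimum for some noise free sample with target $q$.*

*Proof.* Let $L_0$ be the average loss of $\zeta_1,\dots,\zeta_d$. It vanishes at $p$ and $q$, and $p$ is an isolated zero by the inverse function theorem. Choose an arbitrarily small open ball $U\ni p$ with $\bar U\subset \operatorname{int}B$ and $L_0>0$ on $\bar U\setminus\{p\}$.

By the patch property and compactness, finitely many examples in $C\cap Z_p$ have an average loss $L_1$ with $L_1(p)=0$ and $L_1\ge\gamma>0$ on $B\setminus U$. Likewise, one example in $C\cap Z_q$ has a loss $L_2$ with $L_2(q)=0<L_2(p)$.

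(i) Choose $0<\lambda<1$ with $\lambda L_1(q)<\gamma$. For every $p'\in B$ there is $j$ with

$$L_j(p')>(1-\lambda)L_j(p)+\lambda L_j(q).$$

Take $j=1$ outside $U$, $j=0$ on $U\setminus\{p\}$, and $j=2$ at $p$. By compactness the largest of the three margins is at least some $c>0$ throughout $B$. In each trial, therefore, some example satisfies

$$\mathcal L(p_t,z_t)\ge(1-\lambda)\mathcal L(p,z_t)+\lambda\mathcal L(q,z_t)+c .$$

Summing, the regret against the better of $p$ and $q$ is at least $ck$.

(ii) Put $L^\theta=NL_0+(1-\theta)L_1+\theta L_2$. At $\theta=0$, its minimum over $\bar U$ is zero and its minimum over $B\setminus U$ is positive. At $\theta=1$ the reverse holds. So for some $0<\theta<1$ it has global minimisers $a\in\bar U$ and $b\in B\setminus U$.

Since $NL_0(a)\le L_2(p)$, we have $a\to p$ as $N\to\infty$. Fix $N$ so large that $L_1(a)<\gamma\le L_1(b)$. Draw examples from the mixture whose expected loss is $L^\theta/(N+1)$. The variables $X_t=\mathcal L(a,z_t)-\mathcal L(b,z_t)$ are i.i.d., bounded, centred and not identically zero. No algorithm has smaller expected loss than $a$ or $b$. The expected regret is thus at least $\frac12\mathbb E\,|\sum_{t<k}X_t|$, which is at least $c\sqrt k$ by the central limit theorem.

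(iii) Take $N$ copies of each $\zeta_i$ and the example defining $L_2$. The total loss $NdL_0+L_2$ vanishes at $q$ and is positive on $\bar U$. For large $N$ it is larger on $\partial U$ than at $p$, so it has a local minimum in $U$. $\square$

**Lemma 14.** *No conservative update rule satisfies (2) on the patch. For every complete metric and every $\eta>0$, the update (1) has linearly growing loss on some noise free sequence.*

*Proof.* Near a zero of $r$, Hadamard's lemma gives $\mathfrak A(p',z)=p'-r(p',z)K(p',z)$ in coordinates, with $K$ smooth. Write $K_i=K(p,\zeta_i)$ and $\nu_i=\nu(p,\zeta_i)$. For the update (1) with metric $g$ we have $K_i=2\eta g^{-1}\nu_i$, so the $K_i$ span $\mathbb R^d$.

They also span for any rule satisfying (2). Take $p$ as the target, start at $p+\epsilon e_0$, and present the $\zeta_i$ cyclically, with index $i(t)$ in trial $t$. For fixed $t$ we have $p_t=p+\epsilon e_t+O(\epsilon^2)$, where

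$$e_{t+1}=e_t-\nu_{i(t)}(e_t)K_{i(t)}.$$

Dividing the partial sums in (2) by $\epsilon^2$ and letting $\epsilon\to0$ gives $\sum_t\nu_{i(t)}(e_t)^2<\infty$. Hence $e_{t+1}-e_t\to0$, then $\nu_i(e_t)\to0$ for every $i$, and so $e_t\to0$. But $e_t-e_0$ lies in the span of the $K_i$, and $e_0$ was arbitrary.

In either case there is $c>0$ with $\max_i|\langle u,K_i\rangle|\ge2c\|u\|$ for all $u$. By the last condition of Definition 5, there are smooth families $\zeta_i(p',\sigma)\in Z_q$ with

$$\zeta_i(p,0)=\zeta_i,\qquad r\big(p',\zeta_i(p',\sigma)\big)=\sigma .$$

Choose $\delta>0$ so that, for $\|p'-p\|\le\delta$ and $|\sigma|\le\delta$, these examples lie in $C$ and $K(p',\zeta_i(p',\sigma))$ is within $c$ of $K_i$. Let $\kappa$ bound the norms of these vectors.

Now take $q$ as the target, start at $p$, and fix a small $s>0$. With $u_t=p_t-p$, choose $i$ and $\sigma=\pm s$ so that $\sigma\langle u_t,K_i\rangle\ge2cs\|u_t\|$, and present $\zeta_i(p_t,\sigma)$. Then

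$$\|u_{t+1}\|^2\le\|u_t\|^2-2cs\|u_t\|+\kappa^2s^2 .$$

The norm can increase only when it is below $s\kappa^2/2c$, and then by at most $\kappa s$. For small $s$ it never exceeds $\delta$. The construction therefore continues forever, with loss $s^2$ in every trial. $\square$

*Proof of Theorem 3.* Lemma 12 shows that (a) implies the rest. If (a) fails, let $p_\circ$ be the parameter in Proposition 6, and let $C_\circ$ be a compact neighbourhood of the limiting examples. Every patch with $p_\circ\in\operatorname{int}B$ and $C\supset C_\circ$ has a trap in its interior. By Lemmas 13 and 14, each of (b)–(e) fails. $\square$

### 6.3 Closed Parameter Manifolds

*Proof of Theorem 4.* On the overlap of two flat charts, both coordinate connections make the solution sets totally geodesic. By the uniqueness argument in Lemma 9 they differ by a term $\alpha(v)v$, so they have the same unparametrised geodesics. The transition maps thus take segments to segments, and are locally projective by the local fundamental theorem of projective geometry [16].

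Identify $\mathbb R^d$ with a hemisphere by central projection. The developing map theorem [17] gives a local diffeomorphism $D\colon\widetilde{\mathbf M}\to\mathbf S^d$ from the universal cover, projective in each flat chart. For each deck transformation $\gamma$ it also gives $A_\gamma\in GL_{d+1}(\mathbb R)$ with $D\circ\gamma=A_\gamma D/\|A_\gamma D\|$. The map $D$ sends each component of a lifted solution set into a great $(d-1)$-sphere. Call a subset of $\widetilde{\mathbf M}$ an *equator* if $D$ maps it homeomorphically onto such a sphere.

*Step 1: components of lifted solution sets are equators.* Let $S$ be a component of $S_z$, let $\widetilde S$ be a component of its preimage, and suppose $\gamma\widetilde S=\widetilde S$. Take $\tilde p\in\widetilde S$ over $p$, and a path in $\widetilde S$ from $\tilde p$ to $\gamma\tilde p$.

For $z'\in Z_p$ near $z$, the implicit function theorem moves this path, with fixed ends, into the lift of $S_{z'}$. So $\gamma$ preserves the component of that lift through $\tilde p$. The normal vector of the corresponding great sphere is therefore an eigenvector of $A_\gamma^{\top}$. Its eigenvalue is continuous in $z'$ and takes finitely many values, so it is constant near $z$.

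By (R1) these normal vectors span $D(\tilde p)^\perp$, so $A_\gamma^\top$ is a scalar on this hyperplane. Repeating the argument at a nearby point of $\widetilde S$ gives the same scalar on a second hyperplane. Hence $A_\gamma$ is a scalar matrix.

The scalar is positive. Indeed $\gamma$ preserves the side of $\widetilde S$ on which $r(\cdot,z)>0$, and by connectedness $D$ carries this side, near $\widetilde S$, into one fixed hemisphere.

Consequently $D$ descends to a local diffeomorphism from the compact manifold $S$ to $\mathbf S^{d-1}$. This is a covering, and so a diffeomorphism because $d\ge3$. Thus $S$ is simply connected, $\widetilde S$ is an equator, and its stabiliser is trivial.

*Step 2: any two equators meet.* Two great $(d-1)$-spheres have connected intersection. By uniqueness of lifts, two equators that share a point contain the same lift of the whole intersection of their images.

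Suppose $E_1$ meets $E_2$ and $E_2$ meets $E_3$. As $d\ge3$, the three images have a common point, and its lift in $E_2$ lies in all three equators. Meeting is therefore an equivalence relation.

The union of each equivalence class is open. For $D$ is injective on a neighbourhood of any equator $E$, so small rotations of $D(E)$ lift to equators, which meet $E$ and cover a neighbourhood of it. The unions of different classes are disjoint, and by Step 1 they cover the connected manifold $\widetilde{\mathbf M}$. There is thus only one class.

*Step 3: conclusion.* For any deck transformation $\gamma$, the equators $\widetilde S$ and $\gamma\widetilde S$ meet. Both are components of the preimage of $S$, so they coincide, and $\gamma$ is the identity by Step 1. Hence $\widetilde{\mathbf M}=\mathbf M$ is compact. Then $D$ is a covering of $\mathbf S^d$, and so a diffeomorphism.

Each non-empty $S_z$ is a single great sphere $x(z)^\perp\cap\mathbf S^d$, because two components would meet. The functions $r(\cdot,z)$ and $\langle\cdot,x(z)\rangle$ have the same zeros, all with non-zero differential. Their ratio is smooth and nowhere zero, and a choice of sign for $x(z)$ makes it positive. $\square$

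## 7 Conclusion

We have classified the rich model classes on which on-line learning within the class is locally possible. Sublinear deterministic regret, fast rates, benign noise free landscapes and bounds of the form (2) are all equivalent to flatness. Metrics and loss functions remain useful for expressing a bias within a flat class, but no choice of them repairs a class that is not flat. Among closed manifolds, the sphere model of [1] is the only possibility.

The lower bounds concern algorithms that predict with a member of the class, and their constants depend on the model. They do not apply to aggregation or to convex relaxation, and they explain why one turns to such methods for curved models. The classification remains open for vector valued outputs and for models whose normals trace out only a curve, where Example 11 shows that the answer is different.
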